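# Cost versus Distance Slack in the Shortest Path Improvement Problem under the Hamming Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the shortest path improvement problem under the sum-type Hamming distance, a cheapest set of edges of an undirected network is shortened so that $r$ pairs of vertices meet given distance bounds. We study the approximation ratio attainable when the bounds may be exceeded by a constant factor $\beta$. For an integer $j\ge1$ and $2j-1\le\beta<2j+1$, we give a polynomial-time algorithm with ratio $O(r^{1/(j+1)+\varepsilon})$ for every fixed $\varepsilon>0$. Assuming the Exponential Time Hypothesis (ETH), the exponent $1/(j+1)$ is optimal for $j=1,2,3,5$, and no exponent below $2/(3j)$ is possible for any $j\ge2$. If Erdős' girth conjecture also holds, the exponent is optimal for every $j$. Under ETH, no constant $\beta$ permits a ratio polylogarithmic in the number of vertices. The same results hold for the length-constrained Steiner forest problem.

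**Key words:** *shortest path improvement problem, Hamming distance, bicriteria approximation, inapproximability, girth*

**Mathematics Subject Classification:** *68Q25, 68W25, 90B10*

## 1 Introduction

A network improvement problem asks for the cheapest modification of a network that brings its performance up to a given standard. Under the Hamming distance, modifying an edge has a fixed price, whatever the size of the change.

The shortest path improvement problem under the sum-type Hamming distance (**SPIH**) is defined as follows. Let $G=(V,E,w,l,c)$ be a connected undirected network. Each edge $e$ has a length $w_e$, a lower bound $l_e\le w_e$ and a cost $c_e$. We are also given pairs $(f_k,t_k)$ with distance bounds $d_k$, for $k=1,\dots,r$. All data are nonnegative integers written in binary.

A modified edge may as well be reduced to its lower bound, so a solution is a set $F\subseteq E$ of *upgraded* edges. Let $d_F$ denote distance when the edges of $F$ have lengths $l_e$ and the others have lengths $w_e$. The model is

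$$
\begin{array}{ll}
\min & c(F)=\sum_{e\in F}c_e\\
\text{s.t.} & d_F(f_k,t_k)\le d_k,\qquad k=1,\dots,r.
\end{array}\tag{1.1}
$$

We write $\mathrm{OPT}$ for its optimal value.

Zhang, Zhang and Qi [27] showed that the problem is strongly NP-hard, and Zhang et al. [25] solved some special cases on trees. Zhang, Guan, Wang, He and Sackey [26] proved logarithmic inapproximability, even when $c\equiv1$ and $l\equiv0$. They also proposed a heuristic and asked which polynomial ratios can be guaranteed.

The problem is equivalent to the length-constrained Steiner forest problem (see Section 4), so the literature on network design applies. Dodis and Khanna [10] gave a reduction from Label Cover to network design with distance bounds. For the closely related directed Steiner network problem, Dinur and Manurangsi [9] ruled out the ratio $r^{1/4-o(1)}$ under ETH. Manurangsi, Rubinstein and Schramm [20] ruled out $o(\sqrt r)$ under a strong form of the planted clique hypothesis. Grigorescu, Kumar and Lin obtained the ratio $\tilde O(|V|^{4/5+\varepsilon})$ for polynomially bounded lengths [13], and $\tilde O(r^{1/2+\varepsilon})$ for general lengths with a slight violation of the bounds [14].

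In the application described in [26], roads are repaired so that relief goods arrive on time. A planner who cannot find a cheap repair scheme will want to know how much is gained by tolerating late arrivals. We call $F$ **$\beta$-feasible** if $d_F(f_k,t_k)\le\beta d_k$ for all $k$, and we call $\beta$ the *slack*. A **$(\beta,\rho)$-algorithm** returns a $\beta$-feasible set of cost at most $\rho\cdot\mathrm{OPT}$ whenever (1.1) is feasible.

For a common bound on the number of edges of a path, polylogarithmic slack permits a polylogarithmic ratio [15]. Small slack is also useful on planar networks [5, 17]. On general networks, Hershkowitz, Huang, Jain and Korimilli [17] showed that hardness of Label Cover type persists for $\beta<3$. For constant $\beta\ge3$ we know of no earlier lower bound that is polynomial in $r$ or superpolylogarithmic in $|V|$.

This paper treats every constant slack.

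**Theorem 1.1.** *For every fixed integer $j\ge1$ and fixed $\varepsilon>0$, the **SPIH** problem has a deterministic polynomial-time $(2j-1,\,O(r^{1/(j+1)+\varepsilon}))$-algorithm.*

Let $\mathrm{ex}_j(R)$ be the largest number of edges in a graph with $R$ vertices and girth at least $2j+2$. Put

$$\sigma_j=\liminf_{R\to\infty}\frac{\log \mathrm{ex}_j(R)}{\log R}-1 .$$

Erdős' girth conjecture [11] implies that $\sigma_j=1/j$. This value is known for $j=1,2,3,5$, from complete bipartite graphs, projective planes and the graphs of [3]. In general $\sigma_j\ge 2/(3j-2)$ for $j\ge2$ [19].

**Theorem 1.2.** *Assume ETH. Fix $j\ge1$, $1\le\beta<2j+1$ and $\varepsilon>0$. Then the **SPIH** problem has no deterministic polynomial-time $(\beta,\,O(r^{\sigma_j/(1+\sigma_j)-\varepsilon}))$-algorithm. This holds even if $c\equiv1$, $l\equiv0$ and all $d_k$ are equal.*

If $\sigma_j=1/j$, then $\sigma_j/(1+\sigma_j)=1/(j+1)$ and the two theorems match. Thus, under ETH, the best exponent is $1/2$ for $1\le\beta<3$, is $1/3$ for $3\le\beta<5$, and is $1/4$ for $5\le\beta<7$.

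**Theorem 1.3.** *There is an absolute constant $\kappa_0>0$ with the following property. Assuming ETH, there is no constant $\beta\ge1$ for which the **SPIH** problem has a deterministic polynomial-time $(\beta,\,2^{(\log|V|)^{\kappa_0}})$-algorithm. This holds under the same restrictions as in Theorem 1.2.*

The lower bounds use the network of [10], labels on pseudorandom sets of clauses as in [9], and a constraint graph of large girth as in [7]. Large girth alone is not enough. With slack three a path can leave a label, return to a different label of the same group, and so evade its constraint. Our main step is an agreement argument that survives all such detours, loses only an arbitrarily small power of $r$, and works for every constraint graph of large girth. It borrows the use of $\alpha$-maximal subgraphs and random colour sets from Tomon's work on rainbow subdivisions [23].

The algorithm applies the clusters of Thorup and Zwick [22] to a sample of an optimal solution. It then uses the junction method of Chekuri, Even, Gupta and Segev [4].

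Section 2 proves Theorems 1.2 and 1.3, and Section 3 proves Theorem 1.1. Section 4 compares the bounds, and Section 5 lists open questions. Logarithms are binary unless written $\ln$.

## 2 Inapproximability of the SPIH Problem with Slack

### 2.1 A reduction from gap 3-SAT to the SPIH problem

ETH asserts that 3-SAT has no deterministic algorithm with running time subexponential in the number of variables. By [18], one may count clauses instead. The quasi-linear PCP theorem [2, 8], in the form stated in [9, Theorem 6], then gives the following.

**Lemma 2.1.** *There are absolute constants $\gamma\in(0,1)$ and $\Delta,c_0\ge1$ with the following property. Consider 3-CNF formulas with $m$ clauses in which every variable occurs at most $\Delta$ times. Assuming ETH, no algorithm running in time $2^{O(m/\log^{c_0+1}m)}$ distinguishes satisfiable formulas from those in which every assignment violates more than $\gamma m$ clauses.*

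**Lemma 2.2** ([1, 21])**.** *For $k\le n$ and $\eta>0$, one can construct in time polynomial in $n$ and $1/\eta$ a list of $O((k\log n/\eta)^2)$ strings of $n$ bits with the following property. For any $i\le k$ positions, a uniformly chosen string vanishes on all of them with probability within $\eta$ of $2^{-i}$.*

Fix $j\ge 1$, $1\le\beta<2j+1$ and $0<\alpha\le1$. Let $\Phi$ be a formula as in Lemma 2.1, with $m$ sufficiently large. It has at most $3m$ variables. Define

$$
s=j+1,\qquad \zeta=\frac{\gamma}{6\Delta^3},\qquad \kappa=\frac1{2\Delta+3},\qquad b=\lceil (c_0+1)\log\log m\rceil,\qquad \theta=2^{-b},
$$

$$
\delta=\Big(\frac{\theta^s}{2}\Big)^{1/\alpha},\quad
\ell=\Big\lceil\frac{16}{\alpha}\ln\frac1\delta\Big\rceil,\quad
D=2s\ell,\quad
M=\Big\lceil\frac{16}{\zeta\theta^{D}}\Big\rceil,\quad
A=\frac{4sDM}{\alpha\delta}.
$$

Then $\theta\le\zeta$, $D=O(b)$ and $A=2^{O(b^2)}=m^{o(1)}$.

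Let $\Gamma$ be a connected graph of girth at least $2j+2$, with $r$ edges and $R$ vertices, where

$$m^{1/3}\le R\le 2^{m^{\kappa}}.$$

We call the vertices of $\Gamma$ *sites*.

Apply Lemma 2.2 with $n=bR$, $k=2Db$ and $\eta=\zeta\theta^{2D}/24$. Give each site its own block of $b$ positions, and associate with each string the set of sites whose blocks vanish. This gives a list $\mathcal P$ of sets of sites, which we call *patterns*. For a uniformly chosen $\omega\in\mathcal P$ and every set $Q$ of at most $2D$ sites,

$$
\big|\Pr[Q\subseteq\omega]-\theta^{|Q|}\big|\le \frac{\zeta}{24}\,\theta^{|Q|}. \tag{2.1}
$$

The length $P$ of the list is at most $m^{o(1)}\log^2R$. By the choice of $\kappa$,

$$
(P+1)^{\Delta+1}\le m^{1-\kappa+o(1)}\le\theta m. \tag{2.2}
$$

We construct an instance $\tau(\Phi,\Gamma)$ in three steps.

**(1)** Assign a pattern $\omega_C$ to each clause $C$ by running cyclically through $\mathcal P$. The *type* of a variable is the set of positions in $\mathcal P$ assigned to the clauses containing it. There are at most $(P+1)^\Delta$ types. Within each type, assign a pattern $\omega_p$ to each variable $p$, again cyclically.

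**(2)** A site $g$ *checks* the clause $C$ if $g\in\omega_C$. It *holds* the variable $p$ if $g\in\omega_p$ or if $p$ occurs in a clause that $g$ checks. A *label* of $g$ is an assignment to the variables held by $g$ that satisfies every clause checked by $g$. Labels of different sites are regarded as distinct.

**(3)** Let $L=\lfloor r/(2j+1-\beta)\rfloor+1$. The network has a vertex for each site and each label.

- Join each site to each of its labels by a *label edge* of length $(2j+1)L$.
- Suppose that $gg'$ is an edge of $\Gamma$, and that labels $a$ of $g$ and $a'$ of $g'$ agree on all variables held by both sites. Join $a$ to $a'$ by a *connector*, which is a path of $L$ edges of length one with new internal vertices.
- Set $c_e=1$ and $l_e=0$ for every edge.
- For each edge $gg'$ of $\Gamma$, introduce the pair $(g,g')$ with distance bound $L$.

To illustrate the effect of slack, take $\beta=3$. The pair $(g,g')$ can then be served along the sequence of sites $g,g'',g,g'$, where $g''$ is another neighbour of $g$. The second label of $g$ on this route need not equal the first, and its label edge need not be upgraded. What survives the detour is agreement on the variables held by all three sites. We shall show that this is enough, however the detours are chosen.

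### 2.2 Proof of inapproximability

We repeatedly use the following property of step (1). If $z$ items are assigned patterns cyclically, then a part of $\mathcal P$ of density $\mu$ is assigned to at most $\mu z+P$ of them. By (2.2), these additive errors total at most $\theta m$ over all types.

**Lemma 2.3.** *Given $\Gamma$, the instance $\tau(\Phi,\Gamma)$ is constructed in time $2^{O(\theta m)}$. If $\Phi$ is satisfiable, then the network is connected and $\mathrm{OPT}\le R$.*

*Proof.* By (2.1), a site belongs to at most a $2\theta$ fraction of the patterns. It therefore checks at most $3\theta m$ clauses and belongs to $\omega_p$ for at most $7\theta m$ variables $p$. So it holds at most $16\theta m$ variables. Since $\log R\le m^\kappa\le\theta m$, the time bound follows.

Given a satisfying assignment, upgrade at each site the edge to the label obtained by restricting that assignment. For each edge of $\Gamma$, the two chosen labels are joined by a connector. Hence every pair has distance at most $L$, and the network is connected. □

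**Definition 2.4.** A *coloured multigraph* is a loopless multigraph in which every edge $x$ carries a nonempty set $Q(x)$ of at most $s$ sites, called its *colours*. It is *sparse* if, for every site $g$ and every vertex set $U$, at most $s|U|$ edges inside $U$ have the colour $g$. An edge $x$ is *$\omega$-open* if $Q(x)\subseteq\omega$.

**Lemma 2.5.** *Let $F$ be $\beta$-feasible with $|F|\le r$. There is a sparse coloured multigraph $\Lambda_0$ with $r$ edges, whose vertices are the labels with upgraded label edges, such that for every edge $x=aa'$:*

*(i) the sites of $a$ and $a'$ belong to $Q(x)$;*

*(ii) $a$ and $a'$ agree on every variable held by all sites of $Q(x)$.*

*Proof.* Fix an edge $x=gg'$ of $\Gamma$, and a simple path from $g$ to $g'$ of length at most $\beta L$ after the upgrade. The path consists of upgraded label edges and whole connectors. It has at most $2j$ connectors, because $(2j+1)L-r>\beta L$.

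The connectors project to a walk from $g$ to $g'$ in $\Gamma$. The edges of this walk together with $x$ number at most $2j+1$, so by the girth assumption they form a tree. The walk therefore traverses $x$ an odd number of times and every other edge an even number of times. In particular, the tree has at most $j$ edges.

Cut the path at every site vertex that it visits. Each piece consists of an upgraded label edge, a sequence of connectors, and another upgraded label edge. Some piece traverses $x$ an odd number of times in projection. Let $a,a'$ be its first and last labels, and let $g_1,g_2$ be their sites. Put an edge $aa'$ in $\Lambda_0$, also named $x$, and let $Q(x)$ be the set of sites on the projection of this piece. Then $g_1\ne g_2$ and $|Q(x)|\le j+1=s$. Property (i) is clear, and (ii) follows by passing along the connectors.

To prove sparsity, suppose that $g_0\in Q(x)$. The projection of the piece is a tree with at most $j$ edges, and $x$ separates $g_1$ from $g_2$ in it. Hence $x$ lies on a path with at most $j$ edges from $g_0$ to $g_1$ or to $g_2$. Charge $x$ to the corresponding label $a$ or $a'$. Two sites are joined by at most one path with at most $j$ edges, again by the girth assumption. So, for fixed $g_0$, each label is charged at most $j$ times. At most $j|U|$ edges inside any set $U$ therefore have the colour $g_0$. □

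In the next two lemmas, $\omega$ is chosen uniformly from $\mathcal P$.

**Lemma 2.6.** *Let $Q_1,\dots,Q_N$ be nonempty sets of at most $t\le D$ sites. Suppose that each meets at most $\zeta\theta^tN/16$ members of the list, itself included. Then, with probability at least $1-\zeta$, at least $\theta^tN/2$ of them are contained in $\omega$.*

*Proof.* Put $\xi=\zeta/24$ and $Z=\sum_i\theta^{-|Q_i|}\mathbf 1[Q_i\subseteq\omega]$. By (2.1), $\mathbb EZ\ge(1-\xi)N$. In $\mathbb EZ^2$, a disjoint pair contributes at most $1+\xi$ and an intersecting pair at most $(1+\xi)\theta^{-t}$. Hence $\mathbb EZ^2\le(1+\xi)(1+\zeta/16)N^2$, and

$$\mathbb E(Z-N)^2\le(3\xi+\zeta/8)N^2=\zeta N^2/4 .$$

Thus $\Pr[Z<N/2]\le\zeta$. Each term of $Z$ is at most $\theta^{-t}$, which gives the claim. □

**Lemma 2.7.** *Let $\Lambda_0$ be a sparse coloured multigraph with $n_0\ge1$ vertices and at least $An_0^{1+\alpha}$ edges. It has an induced submultigraph $\Lambda$, on $n$ vertices say, with the following properties.*

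*(a) With probability at least $1-\zeta$, the $\omega$-open edges of $\Lambda$ have a connected component with at least one edge and at least $\delta n$ vertices.*

*(b) For any two sets $U_1,U_2$ of at least $\delta n$ vertices of $\Lambda$, with probability at least $1-\zeta$ some path of $\omega$-open edges joins $U_1$ to $U_2$. The path may be a single vertex.*

*Proof.* Let $e(U)$ be the number of edges inside $U$. Choose a nonempty vertex set $W$ maximizing $e(W)/|W|^{1+\alpha}$, and let $\Lambda$ be induced by $W$. Write $n=|W|$ and $e=e(W)$. Then

$$
e\ge An,\qquad e(U)\le e\cdot(|U|/n)^{1+\alpha}\quad\text{for all }U\subseteq W. \tag{2.3}
$$

(a) By sparsity, an edge of $\Lambda$ shares a colour with at most $s^2n\le s^2e/A$ edges. Since $A\ge16s^2/(\zeta\theta^s)$, Lemma 2.6 applies with $t=s$. So with probability at least $1-\zeta$ there are at least $\theta^se/2$ open edges.

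Suppose that the largest open component containing an edge has $un$ vertices. Summing (2.3) over the components shows that there are at most $eu^\alpha$ open edges. Hence $u\ge(\theta^s/2)^{1/\alpha}=\delta$.

(b) We first show that, after any $\alpha\delta e/4$ or fewer edges are deleted, $U_1$ and $U_2$ are still joined by a path with at most $2\ell$ edges.

Let $U\subseteq W$ have $un$ vertices, where $\delta\le u\le1/2$. Let $U'$ consist of $U$ and its neighbours in the remaining graph, and write $|U'|=u'n$. Applying (2.3) to $W\setminus U$ shows that at least $ue$ edges of $\Lambda$ meet $U$. Those that remain lie inside $U'$, so (2.3) gives

$$u'^{\,1+\alpha}\ge u-\alpha\delta/4 .$$

Also $u-u^{1+\alpha}\ge u(1-2^{-\alpha})\ge\alpha u/2$. The function $u\mapsto u^{1+\alpha}$ has derivative at most $2$ on $[0,1]$, so

$$2(u'-u)\ge u'^{\,1+\alpha}-u^{1+\alpha}\ge\alpha u/4 .$$

Thus $u'\ge(1+\alpha/8)u$. Since $(1+\alpha/8)^\ell\ge1/\delta$, more than $n/2$ vertices lie within $\ell$ steps of $U_1$. The same holds for $U_2$, and the required path exists.

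We may assume that $U_1$ and $U_2$ are disjoint. Choose $M$ such paths in turn. Before each choice, delete every edge that has a colour occurring on an earlier path. A path has at most $2s\ell=D$ colours, so by sparsity we delete at most

$$MD\cdot sn=\alpha\delta An/4\le\alpha\delta e/4$$

edges. All $M$ choices are therefore possible, and the paths have pairwise disjoint colour sets. Lemma 2.6, with $t=D$ and $N=M$, shows that one of them is open with probability at least $1-\zeta$. □

**Theorem 2.8.** *If $\tau(\Phi,\Gamma)$ has a $\beta$-feasible set $F$ with*

$$|F|\le (r/A)^{1/(1+\alpha)},$$

*then some assignment violates at most $\gamma m$ clauses of $\Phi$.*

*Proof.* Lemma 2.5 gives a sparse coloured multigraph with $n_0\le|F|$ vertices and $r\ge An_0^{1+\alpha}$ edges. Take $\Lambda$ from Lemma 2.7. For every pattern for which (a) holds, fix one component as described there.

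Call a clause $C$ *good* if (a) holds for $\omega_C$, and let $U_C$ be the vertex set of the chosen component. At most $\zeta m+\theta m\le2\zeta m$ clauses are not good.

Let $C$ be good. Every label in $U_C$ is an end of an $\omega_C$-open edge. By Lemma 2.5(i) its site checks $C$, so the label satisfies $C$. By Lemma 2.5(ii) and connectedness, all labels in $U_C$ agree on the variables of $C$. They therefore define a single assignment $\psi_C$ that satisfies $C$.

Call a variable $p$ *good* if, for any two good clauses $C,C'$ containing $p$, an $\omega_p$-open path joins $U_C$ to $U_{C'}$. In that case Lemma 2.5(ii) gives $\psi_C(p)=\psi_{C'}(p)$.

The collection of sets $U_C$ involved in this definition depends only on the type of $p$. For a fixed type, Lemma 2.7(b) shows that at most a $\Delta^2\zeta$ fraction of the patterns fail. Patterns were assigned cyclically within each type, so at most $3\Delta^2\zeta m+\theta m\le4\Delta^2\zeta m$ variables are not good.

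Give each good variable its common value $\psi_C(p)$, if it occurs in a good clause. Set the remaining variables arbitrarily. Every good clause whose variables are all good is satisfied. The number of violated clauses is at most

$$2\zeta m+4\Delta^3\zeta m\le6\Delta^3\zeta m=\gamma m. \qquad\square$$

We can now prove the two lower bounds. Suppose that a polynomial-time $(\beta,\rho)$-algorithm satisfies

$$
\rho<\frac{r^{1-\alpha}}{AR} \tag{2.4}
$$

on our instances for all large $m$. Reject $\Phi$ if the network is disconnected. Otherwise the instance is feasible, because $l\equiv0$, and we run the algorithm.

If $\Phi$ is satisfiable, the output costs at most $\rho R<(r/A)^{1/(1+\alpha)}$ by Lemma 2.3. If every assignment violates more than $\gamma m$ clauses, it costs more than $(r/A)^{1/(1+\alpha)}$ by Theorem 2.8. This contradicts Lemma 2.1, provided that $\Gamma$ can be constructed in time $2^{O(\theta m)}$. It remains to choose $\Gamma$ and $\alpha$.

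*Proof of Theorem 1.2.* Let $R=\lceil m^{1/3}\rceil$. By exhaustive search, find in time $2^{O(R^2)}$ a graph $\Gamma$ of girth at least $2j+2$ with $r=\mathrm{ex}_j(R)$ edges. It is connected, since otherwise an edge could be added.

We have $R\le r^{1/(1+\sigma_j)+o(1)}$ and $A=r^{o(1)}$. The right side of (2.4) is therefore at least $r^{\sigma_j/(1+\sigma_j)-\alpha-o(1)}$. Take $\alpha=\min\{1,\varepsilon/2\}$. □

*Proof of Theorem 1.3.* Choose $j$ with $\beta<2j+1$. Put

$$q=2^{\lfloor m^\kappa/(2j+2)\rfloor},\qquad R=4q^{2j},\qquad \alpha=\frac1{8j+8}.$$

Start with $R$ isolated vertices. As long as possible, join two vertices of degree less than $q$ whose distance exceeds $2j$. The girth stays at least $2j+2$.

At the end, the vertices of degree less than $q$ are within distance $2j$ of one another. There are at most $2q^{2j}=R/2$ of them, so the graph has at least $qR/4$ edges. Add bridges to make it connected. The construction takes time polynomial in $R$.

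Since $r\le R^2\le q^{4j+4}$, the right side of (2.4) is at least $q^{1/2}/(4A)=2^{\Omega(m^\kappa)}$. Also $\log|V|\le m$ for large $m$. The theorem follows with $\kappa_0=\kappa/2$, which does not depend on $\beta$. □

## 3 An Approximation Algorithm for the SPIH Problem with Slack

In this section $\beta=2j-1$, and (1.1) is assumed feasible. Feasibility is checked by upgrading every edge.

**Definition 3.1.** A *junction* consists of a root $v\in V$, a nonempty set $K'$ of pairs and a set $F'\subseteq E$ such that

$$d_{F'}(f_k,v)+d_{F'}(v,t_k)\le\beta d_k\qquad\text{for all }k\in K'.$$

Its *density* is $c(F')/|K'|$.

We first show that junctions of low density exist, and then show how to find them.

**Lemma 3.2.** *Every nonempty set $K$ of pairs has a junction with $K'\subseteq K$ and density at most $(j+3)\,\mathrm{OPT}\cdot|K|^{-j/(j+1)}$.*

*Proof.* The case $\mathrm{OPT}=0$ is immediate. Otherwise let $F^*$ be optimal and write $d^*=d_{F^*}$. For each $k\in K$, fix a shortest path $P_k$ from $f_k$ to $t_k$ after this upgrade. The cost of a path will mean the cost of its edges in $F^*$. Put

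$$\lambda=|K|^{1/(j+1)},\qquad B=\mathrm{OPT}/\lambda^j .$$

Mark each edge $e\in F^*$ independently with probability $\min\{1,c_e/B\}$. Let $X_0$ be the set of ends of marked edges, so that $\mathbb E|X_0|\le2\lambda^j$.

On any path, the edges before the first marked edge have expected cost at most $B$. Indeed, the expected contribution of an edge is at most $B$ times the probability that it is the first marked edge.

If $P_k$ misses $X_0$, make $k$ a junction by itself, with root $f_k$. Otherwise let $u_k$ and $u_k'$ be the first and last vertices of $P_k$ in $X_0$. The singleton junctions, together with the segments from $f_k$ to $u_k$ and from $u'_k$ to $t_k$, have total expected cost at most

$$2B|K|=2\lambda\,\mathrm{OPT}.$$

We now use the construction of [22]. For $1\le i<j$, form $X_i$ by keeping each element of $X_{i-1}$ independently with probability $1/\lambda$. Set $X_j=\emptyset$, with distance to the empty set taken as infinite. For $0\le i<j$ and $v\in X_i$, define the cluster

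$$C_i(v)=\{u\in V:\ d^*(u,v)<d^*(u,X_{i+1})\}.$$

By the triangle inequality, a shortest path from a vertex of $C_i(v)$ to $v$ stays in $C_i(v)$. Let $F_{i,v}$ consist of the edges of $F^*$ with both ends in $C_i(v)$.

Fix a vertex $u$ and a level $i<j-1$. List $X_i$ in order of distance from $u$. The centres of the clusters containing $u$ all precede the first member of $X_{i+1}$, so their expected number is at most $\lambda$. At level $j-1$ the expected number is $\mathbb E|X_{j-1}|\le2\lambda$. Consequently

$$\mathbb E\sum_{i,v}c(F_{i,v})\le(j+1)\lambda\,\mathrm{OPT}.$$

Consider a pair $k$ for which $u_k$ and $u_k'$ are defined. Put

$$z=d^*(u_k,u_k'),\qquad m_i=\min\{d^*(u_k,X_i),\,d^*(u_k',X_i)\}.$$

Let $i<j$ be the largest index with $m_i\le iz$. It exists because $m_0=0$. Let $v\in X_i$ attain $m_i$. The distances from $v$ to the two vertices $u_k,u_k'$ are at most $iz$ and $(i+1)z$, in some order. Both are less than $m_{i+1}$, so both vertices lie in $C_i(v)$. Their sum is at most $(2j-1)z$.

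Assign $k$ to $(i,v)$. The set $F_{i,v}$, together with the upgraded edges on the end segments of the assigned pairs, forms a junction with root $v$.

We have partitioned $K$ into junctions of total expected cost at most $(j+3)\lambda\,\mathrm{OPT}$. For some outcome, one of them has density at most $(j+3)\lambda\,\mathrm{OPT}/|K|$. □

The next lemma follows the scheme of [4]. It uses cost rounding [16], height reduction [24], the median argument of [6] and the tree rounding of [12]. We give a full proof because the lengths are arbitrary and no further slack is available.

**Lemma 3.3.** *Fix an integer $h\ge1$. Given a nonempty set $K$ of pairs, one can find in deterministic polynomial time a junction on a subset of $K$ whose density is $O(h^3r^{1/h}\log(2r))$ times the minimum.*

*Proof.* **Routes.** A *route* is a path together with a choice of upgraded edges on it. Let $\mathcal B$ consist of $0$ and the powers of two up to $2c(E)$. For $u,u'\in V$ and $b\in\mathcal B$, we compute a route $\Pi(u,u',b)$ from $u$ to $u'$ that costs at most $2b$ and is no longer than any such route of cost at most $b$.

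For $b=0$ this is a shortest path problem. For $b>0$, replace $c_e$ by $\lfloor c_e|V|/b\rfloor$, and use dynamic programming to find a shortest route of rounded cost at most $|V|$. Its path may be taken simple, so its true cost is at most $2b$.

**An auxiliary tree.** Try every root $v$. Form a rooted tree $\mathcal T$ whose nodes at depth $i\le h$ are the sequences $(u_1,b_1,\dots,u_i,b_i)$ with $u_1,\dots,u_i\in V$ and $b_1,\dots,b_i\in\mathcal B$. Put $u_0=v$. Such a node represents the route $\Pi(u_{i-1},u_i,b_i)$ and has *price* $2b_i$. The root has price zero. The *length* of a leaf is the total length of the $h$ routes leading to it.

A triple $(k,\mu,\mu')$ with $k\in K$ is *admissible* if the leaves $\mu,\mu'$ end at $f_k,t_k$ respectively and their lengths sum to at most $\beta d_k$. A rooted subtree containing admissible triples for a set of pairs gives a junction for those pairs, of cost at most its price.

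**Height reduction.** Let $(v,K',F')$ have minimum density, and let $T$ be a shortest path tree from $v$ after upgrading $F'$. Put $q=\lfloor(2r)^{1/h}\rfloor+1$. Place one token at $f_k$ and one at $t_k$ for every $k\in K'$.

Perform $h$ rounds, each processing $T$ from the leaves upward. If a nonroot vertex has at least $q$ tokens, they stop there and merge into one token for the next round. Otherwise they all move to its parent. Tokens at $v$ stay there.

In each round, fewer than $q$ tokens cross any edge, and the number of tokens outside $v$ falls by a factor of at least $q$. So all tokens reach $v$ within $h$ rounds, and the moves cost at most $hq\,c(F')$ in total.

Represent the move of a token in one round, of cost $z$ say, by the route with the least budget $b\in\mathcal B$ satisfying $b\ge z$. This does not increase its length, and its price is at most $4z$. Merged tokens share all later moves. We obtain a rooted subtree of $\mathcal T$ of price at most $4hq\,c(F')$ that contains an admissible triple for each $k\in K'$.

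**A linear program.** Introduce $y_{k\mu\mu'}\ge0$ for the admissible triples and $x_\nu\ge0$ for the nodes. Minimize $\sum_\nu\mathrm{price}(\nu)x_\nu$ subject to

$$
\sum y_{k\mu\mu'}=1,\qquad
\sum_{\mu\text{ below }\nu,\ \mu'}y_{k\mu\mu'}\le x_\nu,\qquad
\sum_{\mu,\ \mu'\text{ below }\nu}y_{k\mu\mu'}\le x_\nu,
$$

where the inequalities are imposed for all $k$ and $\nu$, and a node counts as below itself. For the correct root, the optimal value $Z^*$ is at most $4hq\,c(F')/|K'|$. If $Z^*=0$, any triple in the support gives a junction of cost zero. Assume therefore that $Z^*>0$.

Let $y_k$ be the total weight of pair $k$, and let $H_r=\sum_{i\le r}1/i$. Sorting the $y_k$ gives a set $K_0$ and a number $y_0>0$ such that $y_k\ge y_0$ on $K_0$ and $y_0|K_0|\ge1/H_r$.

For $k\in K_0$, let $a_k$ be a median of the length of $\mu$ under the weights $y_{k\mu\mu'}$. Form two groups of leaves:

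- the leaves ending at $f_k$ with length at most $a_k$;
- the leaves ending at $t_k$ with length at most $\beta d_k-a_k$.

Each group carries weight at least $y_k/2$, and one leaf from each gives an admissible triple. Normalize the weight of each group to a probability distribution $\pi$. Its mass $\pi(\nu)$ below a node $\nu$ is at most $2x_\nu/y_0$. Let $z_\nu$ be the maximum of $\pi(\nu)$ over all groups, and discard nodes with $z_\nu=0$.

**Rounding.** Keep the root. Keep each child $\nu$ of a kept node $\nu'$ independently with probability $z_\nu/z_{\nu'}$. Then $\nu$ is kept with probability $z_\nu$.

For a given group, put $Y=\sum_{\mu\text{ kept}}\pi(\mu)/z_\mu$. Then $\mathbb EY=1$. Grouping pairs of leaves by their lowest common ancestor gives

$$
\mathbb EY^2\le\sum_\mu\pi(\mu)\sum_{\nu:\ \mu\text{ below }\nu}\frac{\pi(\nu)}{z_\nu}\le h+1 .
$$

So the group is hit with probability at least $1/(h+1)$.

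Take two independent such subtrees. Count $k\in K_0$ as served if the first hits its source group and the second hits its terminal group. The expected total price is at most $4Z^*/y_0\le4H_rZ^*|K_0|$. The expected number served is at least $|K_0|/(h+1)^2$. Hence

$$\text{price}-8(h+1)^2H_rZ^*\cdot(\text{number served})$$

has negative expectation. This expectation can be computed by recursion on $\mathcal T$ after any of the random choices have been fixed. The method of conditional expectations finds an outcome where the expression is negative. That outcome serves at least one pair and has density at most $8(h+1)^2H_rZ^*$.

Finally, $\mathcal T$ has $O((|V||\mathcal B|)^h)$ nodes, so the running time is polynomial for fixed $h$. □

**Algorithm A**

**Input:** A feasible instance of (1.1), an integer $j\ge1$ and $\varepsilon>0$.

**Step 1:** Put $h=\lceil2/\varepsilon\rceil$, $K=\{1,\dots,r\}$ and $F=\emptyset$.

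**Step 2:** Apply Lemma 3.3 to $K$, obtaining a junction $(v,K',F')$.

**Step 3:** Replace $F$ by $F\cup F'$ and $K$ by $K\setminus K'$. If $K\ne\emptyset$, go to Step 2.

**Step 4:** Output $F$.

*Proof of Theorem 1.1.* There are at most $r$ iterations. The output is $(2j-1)$-feasible, because further upgrades never increase a distance.

By Lemmas 3.2 and 3.3, an iteration that starts with $i$ pairs costs

$$O\big(r^{1/h}\log(2r)\big)\cdot\mathrm{OPT}\cdot i^{-j/(j+1)}$$

per pair removed. Since $\sum_{i=1}^ri^{-j/(j+1)}\le(j+1)r^{1/(j+1)}$, the total cost is $O(r^{1/(j+1)+\varepsilon})\cdot\mathrm{OPT}$. □

**Remark 3.4.** Algorithm A also has ratio $O(r^\varepsilon|V|^{1/j})$. To see this, take $X_0=V$ and $\lambda=|V|^{1/j}$ in the proof of Lemma 3.2. The end segments disappear, and there is a junction of density at most $j|V|^{1/j}\,\mathrm{OPT}/|K|$. Summing over the iterations adds a factor $H_r$.

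## 4 Comparison of the Bounds

Let $\varrho(\beta)$ be the infimum of the numbers $\varrho$ for which the **SPIH** problem has a deterministic polynomial-time $(\beta,O(r^\varrho))$-algorithm. Theorems 1.1 and 1.2, with the known values of $\sigma_j$, give Table 1.

**Table 1.** Bounds on $\varrho(\beta)$. The lower bounds assume ETH only.

| Slack | Lower bound | Upper bound |
|---|---|---|
| $1\le\beta<3$ | $1/2$ | $1/2$ |
| $3\le\beta<5$ | $1/3$ | $1/3$ |
| $5\le\beta<7$ | $1/4$ | $1/4$ |
| $7\le\beta<9$ | $1/6$ | $1/5$ |
| $9\le\beta<11$ | $1/6$ | $1/6$ |
| $2j-1\le\beta<2j+1,\ j\ge6$ | $2/(3j)$ | $1/(j+1)$ |

**Corollary 4.1.** *Assuming ETH, $\varrho(\beta)=\Theta(1/\beta)$. If Erdős' girth conjecture also holds, then $\varrho(\beta)=1/\lfloor(\beta+3)/2\rfloor$ for every $\beta\ge1$.*

In the *length-constrained Steiner forest problem*, each edge of an undirected graph has a length and a cost. One buys a cheapest subgraph in which given pairs meet their distance bounds.

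**Corollary 4.2.** *The algorithmic guarantee of Theorem 1.1, and the ETH lower bounds of Theorems 1.2 and 1.3 with a common distance bound, also hold for the length-constrained Steiner forest problem.*

*Proof.* Given an instance of that problem, let $l_e$ be the length of $e$ and choose an integer $w_e\ge l_e$ larger than every $\beta d_k$. Only upgraded edges can then be used, so we have an equivalent **SPIH** instance.

Conversely, replace each edge of an **SPIH** instance by two parallel edges. One has length $w_e$ and cost zero, and the other has length $l_e$ and cost $c_e$. Both transformations preserve the pairs, the costs and $\beta$-feasibility. □

## 5 Conclusions

Under ETH, we have determined the approximation exponent of the **SPIH** problem, in terms of the number of pairs, for every slack below $7$ and for every slack in $[9,11)$. For the other constant slacks we have determined it within a constant factor, and Erdős' girth conjecture would close the gap. We have also shown that, under ETH, no constant slack makes a ratio polylogarithmic in $|V|$ possible.

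Two questions remain. First, in our hard instances $r$ is subpolynomial in $|V|$. They therefore give no lower bound of the form $|V|^{\Omega(1/\beta)}$ to match Remark 3.4. Second, the reduction takes subexponential time, and we do not know whether the exponents in Table 1 follow from $\mathrm P\ne\mathrm{NP}$ alone.
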